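# Continuous Versus Measurable Recourse under Decentralized Information

Claude

*Autonomous unpublished manuscript*

Strictly feasible convex stochastic programs with compact support are considered, in which the observations underlying the decisions need not be nested. The question is whether continuous recourse functions give the same infimum as bounded measurable ones. For continuously differentiable observations of full rank, under a density assumption and a boundary condition, it is shown that they do if the differentials belonging to any $k$ agents satisfy, at every point, fewer than $k$ independent linear relations. Every pattern of ranks violating this condition occurs in a linear program with an arbitrarily large gap. Under similar density assumptions, necessary and sufficient conditions are obtained in two cases. When a vector in a convex body about the origin is seen through invertible random matrices, the condition is the amenability of a matrix group. When the support and the observations are semialgebraic and each observation is a real number, it is a consistency condition on signs.

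## 1. Introduction

Let $\Xi$ be a compact metric space, and let $\sigma$ be a Borel probability measure whose support is all of $\Xi$. Suppose that $N$ decisions are to be taken. The $i$th lies in $R^{n_i}$ and is based on the observation $h_i(\xi)$, where $h_i$ is a continuous map from $\Xi$ to a metric space $Y_i$. We call $(\Xi,\sigma,h_1,\dots,h_N)$ an *information structure*. A *recourse function* is a map

$$x(\xi)=\big(x_1(h_1(\xi)),\dots,x_N(h_N(\xi))\big)\in R^n,\qquad n=n_1+\dots+n_N. \tag{1.1}$$

We write $x\in\mathcal N_\infty$ if each $x_i$ is a bounded Borel function on $h_i(\Xi)$, and $x\in\mathcal N_{\mathcal C}$ if each is continuous there. The cost to be minimized is

$$F(x)=\int_\Xi f(\xi,x(\xi))\,d\sigma, \tag{1.2}$$

where $f=+\infty$ signals a violated constraint.

We adopt the hypotheses of Rockafellar and Wets [13] on $f$.

(A1) The function $f:\Xi\times R^n\to(-\infty,+\infty]$ is Borel in its first argument, and convex and lower semicontinuous in its second.

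(A2) The sets $D(\xi)=\{a\mid f(\xi,a)<+\infty\}$ have interior points, and $\xi\mapsto\operatorname{cl}D(\xi)$ is lower semicontinuous with closed graph.

(A3) Whenever $f$ is finite on a product $U\times V$ of open sets, $f(\cdot,a)$ is summable over $U$ for all $a\in V$.

Let $B$ denote the closed unit ball. A function $x\in\mathcal N_\infty$ is *strictly feasible* if $x(\xi)+\epsilon B\subset D(\xi)$ almost everywhere for some $\epsilon>0$. We say that the information structure *admits continuous recourse* if

$$\inf\{F(x)\mid x\in\mathcal N_\infty\}=\inf\{F(x)\mid x\in\mathcal N_{\mathcal C}\} \tag{1.3}$$

for all dimensions $n_i$ and all $f$ satisfying (A1)–(A3) for which a strictly feasible function exists. Equality (1.3) is a prerequisite for solving the problem with polynomial or other continuous decision rules.

Rockafellar and Wets proved (1.3) for nested observations $h_i(\xi)=(\xi_1,\dots,\xi_i)$ when $\sigma$ is *laminary*. This means, roughly, that the conditional distributions of the future fill out the sections of $\Xi$ and that these sections vary continuously. Their construction proceeds stage by stage and depends on the nesting. It is unavailable in the team problems of Radner [11], where different agents know different things.

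For teams with bounded continuous costs and fixed convex action sets, Hogeboom-Burr and Yüksel [6] obtain nearly optimal continuous policies from Lusin's theorem. They deduce that small observation noise has little effect on the value. That argument changes each policy separately on a small set, which does not preserve constraints coupling the agents. Related comparisons arise in data-driven multistage optimization [1] and in approximation by sums of superpositions [7].

Without nesting there is a new obstruction, akin to von Neumann's paradoxical decompositions of the plane [17]. Such decompositions have been used to show that Bayesian games can lack measurable approximate equilibria [15]. Here they separate measurable from continuous solutions of a convex minimization problem.

Our first theorem concerns smooth observations, under the following assumptions.

(S1) $\Xi$ lies in a manifold $M$ of dimension $m\ge1$, and $\sigma$ has the same null sets as the volume on $\Xi$. Each $Y_i$ is a manifold of dimension $d_i\ge0$, and $h_i$ is the restriction of a $C^1$ submersion $M\to Y_i$. All manifolds are smooth, without boundary, and carry complete Riemannian metrics.

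(S2) There are Borel vector fields $w_i$ on $Y_i$ and, at each $\xi\in\Xi$, an inward vector $w$ such that every $Dh_i(\xi)w$ is a positive multiple of $w_i(h_i(\xi))$.

(S3) The indices are partitioned into chains, called *agents*. If $j$ immediately precedes $i$ in a chain, then $h_j=p\circ h_i$ for a $C^1$ submersion $p:Y_i\to Y_j$. The set of last indices of the chains is denoted by $L$.

A vector $w$ is *inward* at $\xi$ if there are a neighborhood $V$ of $w$ and $r_0>0$ such that $\exp_\xi(rv)\in\Xi$ for $v\in V$ and $0<r<r_0$. Thus (S2) holds with $w=0$ when $\Xi$ is a closed manifold. It holds with $w=-z$ for observations linear in a variable $z$ ranging over a convex body with $0$ in its interior. Some boundary condition is needed even in the nested case [13, Counterexample 2]. Assumption (S3) lets an agent act in several stages with perfect recall, and it can always be met with chains of length one.

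For surjective linear maps $A_i$ with a common domain and ranges of dimensions $d_i$, consider the condition

$$\sum_{i\in I}d_i-\operatorname{rank}(A_i)_{i\in I}<|I|\qquad\text{for every nonempty set } I \text{ of indices}. \tag{1.4}$$

The left side counts the independent linear relations among the measurements of the coalition $I$.

**THEOREM 1.** (a) *Assume* (S1)–(S3). *If at every $\xi\in\Xi$ the maps $Dh_i(\xi)$, $i\in L$, satisfy* (1.4), *then the structure admits continuous recourse.*

(b) *Let $A_i:R^m\to R^{d_i}$, $i=1,\dots,N$, be surjections violating* (1.4), *and let $K$ be an integer exceeding $d=\sum d_i$. Give $\Xi=\{1,\dots,K\}\times B$ the uniform distribution. There are invertible matrices $G_{i\theta}$ such that the structure with observations $h_i(\theta,z)=G_{i\theta}A_iz$, which satisfies* (S1)–(S3), *does not admit continuous recourse. Moreover, the linear program*

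$$\text{minimize } t\quad\text{subject to}\quad x_{ij}\ge0,\qquad \sum_{i,j}x_{ij}\le t,\qquad \sum_i x_{i\theta}\ge1, \tag{1.5}$$

*in which $t$ is constant and $x_i\in R^K$ depends on $h_i$, has value at most $d$ with measurable recourse and value $K$ with continuous recourse.*

The matrices $G_{i\theta}$ change none of the ranks in (1.4). Hence (1.4) is the weakest condition on the pointwise ranks that guarantees (1.3). Two special cases follow by taking chains of length one.

**COROLLARY 1.** *Under* (S1) *and* (S2), *the structure admits continuous recourse if every $d_i\le1$, however large $N$ may be. It also does so if every $d_i\ge1$, every coalition has everywhere the largest possible rank $\min(m,\sum_I d_i)$, and $\sum_i(d_i-1)<m$.*

When (1.4) fails, the answer depends on more than ranks. We determine it for linear observations in which each agent measures the same full vector through an uncertain gain.

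Let $\Theta$ be a compact metric space carrying a probability measure $\kappa$ of full support. Let $Z\subset R^m$ be compact and convex with $0\in\operatorname{int}Z$, and let $A_i:\Theta\to GL_m(R)$ be continuous. Put $R_i(\theta)=A_i(\theta)A_1(\theta)^{-1}$, and let $\Gamma$ be the group generated by all the matrices $R_i(\theta')^{-1}R_i(\theta)$.

**THEOREM 2.** *Let $\Xi=\Theta\times Z$ and $h_i(\theta,z)=A_i(\theta)z$. Suppose $\sigma$ has the same null sets as the product of $\kappa$ and Lebesgue measure. The following are equivalent.*

(a) *The structure admits continuous recourse.*

(b) *The closure of $\Gamma$ in $GL_m(R)$ is an amenable locally compact group.*

(c) *In a suitable basis, some subgroup of finite index in $\Gamma$ is block upper triangular, with diagonal blocks that are scalar multiples of orthogonal matrices.*

The equivalence of (b) and (c) is classical (cf. [5, 9]); the new assertion is their equivalence with (a).

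For example, let one agent see $(z_1,z_2)$ and another see $(z_1+\theta_1z_2,\ z_2+\theta_2z_1)$, where the cross-talk $\theta$ is uniform on $[-c,c]^2$, $0<c<1$. Then $\Gamma\supset SL_2(R)$, so (1.3) fails for some $f$, however small $c$ is. If the cross-talk goes in only one direction, $\Gamma$ is triangular and the structure admits continuous recourse.

**COROLLARY 2.** *In Theorem 2, let $m\ge2$ and $N\ge2$, and let $\Theta$ be finite with at least three points. For almost every choice of the matrices $A_i(\theta)$, the structure does not admit continuous recourse.*

For real-valued observations we can also give an exact criterion, one that allows critical points and arbitrary semialgebraic boundaries. Let $P(\xi)$ be the set of $s\in\{-1,0,1\}^N$ such that

$$\{\eta\in\Xi\mid \operatorname{sign}(h_i(\eta)-h_i(\xi))=s_i\ \text{ for all } i\} \tag{1.6}$$

has positive measure in every neighborhood of $\xi$. Call the structure *balanced* if there are probability distributions $\pi_\xi$ on $P(\xi)$, $\xi\in\Xi$, such that the $i$th marginal of $\pi_\xi$ depends only on $h_i(\xi)$. No measurability in $\xi$ is required. By Tychonoff's theorem it is enough to check this on finite subsets of $\Xi$, where it is a finite system of linear inequalities.

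**THEOREM 3.** *Let $\Xi$ be a compact semialgebraic set of pure dimension $m\ge1$, and let $\sigma$ have the same null sets as $m$-dimensional Hausdorff measure on $\Xi$. Let the functions $h_i:\Xi\to R$ be continuous and semialgebraic. Then the structure admits continuous recourse if and only if it is balanced.*

In [13, Counterexample 2], the first observation can only increase near one point of a level set and only decrease near another. Theorem 3 says that such conflicts of sign are the sole obstruction in the scalar semialgebraic case. The next two examples show obstructions of a different kind.

**COUNTEREXAMPLE 1.** Laminarity does not suffice without nesting. Let $\Xi=\{-1,1\}\times(\mathbb Z/3)\times(R^2/\mathbb Z^2)$, with the uniform distribution. Let $A_1=\begin{pmatrix}1&2\\0&1\end{pmatrix}$, and let $A_{-1}$ be its transpose. Three agents observe

$$h_j(\theta,l,z)=(l+j\theta,\ (A_\theta)^jz),\qquad j=-1,0,1.$$

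Each $h_j$ is a two-sheeted covering with equally likely sheets, and any two of the observations determine $\xi$. The joint distribution of the three is therefore laminary in every order.

Represent points of the torus in $[-\frac12,\frac12)^2$, and minimize a constant $t\ge0$ subject to

$$\theta(x_{-1}+x_0+x_1)+t+24\|z\|_\infty\ge1. \tag{1.7}$$

The choice $t=2$, $x_j=0$ is strictly feasible. For continuous recourse, (1.7) must hold at $z=0$. Averaging over $(\theta,l)$ gives $t\ge1$, so the continuous value is $1$.

Now let an agent who sees the point $y$ of the torus choose $\operatorname{sign}(|y_1|-|y_2|)$. Suppose $\|z\|_\infty<1/6$ and $\theta=1$. Then $x_j=-1$ exactly when $z_1/z_2\in(-2j-1,-2j+1)$, which happens for at most one $j$. The case $\theta=-1$ is symmetric. Hence $\theta\sum x_j\ge1$ almost everywhere on this region. Elsewhere $24\|z\|_\infty\ge4$. Thus the measurable value is $0$.

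**COUNTEREXAMPLE 2.** In Corollary 1 and Theorem 3, smooth or semialgebraic observations cannot be replaced by Lipschitz ones. Take disjoint closed intervals $J_1,J_2,J_3\subset(0,2)$ of positive length. Let $g_{\theta j}$ be the increasing homeomorphism of $[0,\infty)$ that, for $k=0,1,\dots$, maps $J_j+2k$ linearly onto $[2k+1,2k+2]$ if $\theta=1$ and onto $[2k+2,2k+3]$ if $\theta=-1$, and is linear on the remaining intervals. On $\Xi=\{-1,1\}\times[0,1]$, with the uniform distribution, put

$$h_j(\theta,z)=\exp(-g_{\theta j}(-\log z)),\qquad h_j(\theta,0)=0.$$

Each $h_j(\theta,\cdot)$ is an increasing bi-Lipschitz homeomorphism of $[0,1]$, so the structure is balanced. Had these maps been $C^1$ diffeomorphisms, Corollary 1 would apply.

Minimize a constant $t\ge0$ subject to $\theta\sum x_j+t+30z\ge1$. Inspection of $z=0$ shows that the continuous value is $1$. For $z\le e^{-2}$, on the other hand, the rule $x_j(y)=(-1)^{\lfloor-\log y\rfloor}$ almost surely differs from $\theta$ for at most one $j$. Since $30e^{-2}>4$, the measurable value is $0$.

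*Remark.* A gap in (1.3) makes the problem unstable. Suppose Euclidean observations are corrupted by additive errors that have densities and are independent of $\xi$. Averaging a bounded rule over the errors produces a member of $\mathcal N_{\mathcal C}$ whose cost, by Jensen's inequality, is no greater. In (1.5), therefore, arbitrarily small errors raise the value from at most $d$ to $K$.

We do not obtain a geometric criterion that is necessary and sufficient for each individual structure with nonlinear vector observations. Nor do we treat observations influenced by the decisions.

## 2. Background Propositions

The idea behind the positive results is to average $x$ over small random perturbations of $\xi$, arranged so that each agent can compute its own component of the average. We first show that such averages need not be continuous, nor accurate uniformly in $\xi$.

Fix $x\in\mathcal N_\infty$. For a nonempty open set $U\subset\Xi$, let $Q(U)$ be the closed convex hull of the essential range of $x$ on $U$. Following Filippov [4], put

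$$C_x(\xi)=\bigcap_{U\ni\xi}Q(U).$$

These sets are nonempty, compact and convex, and $C_x$ has closed graph. In particular, $\operatorname{dist}(a,C_x(\xi))$ is a Borel function of $(\xi,a)$. By compactness, for each $\delta>0$,

$$Q(U)\subset C_x(\xi)+\delta B\qquad\text{for all sufficiently small } U\ni\xi. \tag{2.1}$$

Whenever necessary, $x_i$ is extended by zero outside $h_i(\Xi)$.

**PROPOSITION 1.** *For any information structure the following are equivalent.*

(i) *The structure admits continuous recourse.*

(ii) *For each $x\in\mathcal N_\infty$ there is a uniformly bounded sequence $u^k\in\mathcal N_{\mathcal C}$ such that $u^k\to x$ in $L^1(\sigma)$ and $\operatorname{dist}(u^k(\xi),C_x(\xi))\to0$ for every $\xi$.*

(iii) *For each $x\in\mathcal N_\infty$ and each Borel probability measure $\mu$ on $\Xi$,*

$$\inf_{u\in\mathcal N_\infty}\left\{\int|u-x|\,d\sigma+\int\operatorname{dist}(u(\xi),C_x(\xi))\,d\mu\right\}=0.$$

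*Proof.* Assume (i). Take a finite partition of unity $(\varphi_j)$ subordinate to nonempty open sets $U_j$ of diameter less than $1/k$, and set

$$D_k(\xi)=\sum_j\varphi_j(\xi)Q(U_j)+k^{-1}B.$$

This multifunction is continuous with compact convex values, and $x(\xi)+k^{-1}B\subset D_k(\xi)$ almost everywhere. Let $f(\xi,a)=|a-x(\xi)|$ for $a\in D_k(\xi)$ and $f=+\infty$ otherwise. Then (A1)–(A3) hold, and $x$ is strictly feasible with cost zero.

Choose $u^k\in\mathcal N_{\mathcal C}$ of cost less than $1/k$. We have $u^k(\xi)\in D_k(\xi)$ almost everywhere, hence everywhere by continuity. For any open $U\ni\xi$, eventually $D_k(\xi)\subset Q(U)+k^{-1}B$. Thus (ii) follows from (2.1).

Dominated convergence shows that (ii) implies (iii).

Assume (iii), and let $f$ satisfy (A1)–(A3). We use the following facts from [13, Theorem 1 and Propositions 2 and 4], none of which involves the information structure. The functional $F$ is well defined and convex on bounded measurable functions, never equals $-\infty$, and is finite at strictly feasible functions. For small $\epsilon>0$ the compact convex sets

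$$D^\epsilon(\xi)=\{a\mid a+\epsilon B\subset\operatorname{cl}D(\xi),\ |a|\le1/\epsilon\}$$

are nonempty and depend continuously on $\xi$. Finally, there is a summable function $\alpha_\epsilon$ with $f(\xi,a)\le\alpha_\epsilon(\xi)$ for $a\in D^\epsilon(\xi)$.

A function of finite cost becomes strictly feasible when it is mixed with a strictly feasible one, however small the weight of the latter. By convexity it is therefore enough to approximate the cost of a strictly feasible $x$. Choose a small $\epsilon<1/2$ with $x(\xi)\in D^{2\epsilon}(\xi)$ almost everywhere. Continuity and convexity give $C_x(\xi)\subset D^{2\epsilon}(\xi)$ for every $\xi$. Define

$$\Lambda(u,\mu)=\int|u-x|\,d\sigma+\int\operatorname{dist}(u(\xi),D^{2\epsilon}(\xi))\,d\mu.$$

By (iii), the infimum of $\Lambda(\cdot,\mu)$ over $\mathcal N_\infty$ is zero for each $\mu$. The same is true over $\mathcal N_{\mathcal C}$, because continuous functions are dense in $L^1$ of the image of $\sigma+\mu$ under $h_i$.

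On $\mathcal N_{\mathcal C}$, the function $\Lambda$ is convex and norm continuous in $u$. It is affine and continuous in $\mu$ on the weak\* compact set of probability measures. The minimax theorem [16] yields $\inf_u\max_\mu\Lambda(u,\mu)=0$. (Measures act here as multipliers, as in [14].) Hence there are $u^k\in\mathcal N_{\mathcal C}$ converging to $x$ almost everywhere and lying everywhere within $\epsilon$ of $D^{2\epsilon}(\xi)$.

It follows that $u^k(\xi)\in D^\epsilon(\xi)$, so $f(\xi,u^k(\xi))\le\alpha_\epsilon(\xi)$. For almost every $\xi$ the function $f(\xi,\cdot)$ is continuous at $x(\xi)$, an interior point of its domain. Fatou's lemma gives $\limsup F(u^k)\le F(x)$. ∎

For random vectors, let $\Delta(X,X')=\sup_S|\Pr(X\in S)-\Pr(X'\in S)|$, and write $X_k\approx X_k'$ if $\Delta(X_k,X_k')\to0$. This distance does not increase when the same map, possibly involving independent randomness, is applied to both vectors. Also,

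$$|E\varphi(X)-E\varphi(X')|\le2\sup|\varphi|\,\Delta(X,X'). \tag{2.2}$$

From now on, $T_k$ denotes a random variable uniform on $[k,2k]$.

**PROPOSITION 2.** (a) *Let $X$ be a bounded random vector with a density on $R^m$. Suppose maps $\Phi_r$ converge as $r\to0$, in $C^1$ on bounded sets, to a linear surjection $A:R^m\to R^d$. Then $\Delta(\Phi_r(X),AX)\to0$.*

(b) *If $G$ is $C^1$ near $+\infty$, $G(t)-t$ is bounded there, and $G'(t)\to1$, then $G(T_k)\approx T_k$.*

*Proof.* (a) After appending the same $m-d$ linear coordinates to all the maps, we may assume $A$ is invertible. On a large ball, $\Phi_r$ is then eventually a diffeomorphism onto its image, and its inverse and Jacobian converge to those of $A$. If the density of $X$ is continuous with compact support, the image densities converge pointwise, and Scheffé's lemma applies. The general case follows by approximation in $L^1$.

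(b) The density of $G(T_k)$ is $(1+o(1))/k$, uniformly on an interval whose endpoints are within a bounded distance of $k$ and $2k$. ∎

Condition (1.4) says, in effect, that the lines spanned by the vectors $A_iv$ can be prescribed independently, apart from exceptional choices. Over algebraically closed fields this is contained in a theorem of Li [8]. We need the following real form.

**PROPOSITION 3.** *Let $A_i:R^m\to R^{d_i}$, $d_i\ge1$, be surjections satisfying* (1.4). *There is a random unit vector $v$ such that, for every $i$, $A_iv\ne0$ almost surely and $A_iv/|A_iv|$ is uniform on the unit sphere.*

*Proof.* For each $i$ take $d_i-1$ standard Gaussian vectors $g_{il}\in R^{d_i}$, all independent. Their orthogonal complement is a uniformly distributed line $\ell_i$. The subspace $S=\{v\mid A_iv\in\ell_i\text{ for all }i\}$ is the orthogonal complement of the vectors $A_i^*g_{il}$.

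Fix $j$. List the range of each $A_i^*$ exactly $d_i-1$ times, and the range of $A_j^*$ once more. A sublist involving the set $I$ of indices has at most $1+\sum_I(d_i-1)$ members. By (1.4), its span has at least this dimension. Rado's theorem [12] states that subspaces have linearly independent representatives whenever any $r$ of them span at least $r$ dimensions. Take such representatives, and let $A_j^*g$ represent the additional member.

Linear independence is the nonvanishing of a polynomial. Hence $A_j^*g$ and the random vectors $A_i^*g_{il}$ are almost surely linearly independent. Thus $A_j^*g\notin S^\perp$, and $A_j$ does not vanish on $S$.

This holds for every $j$. Given the $g_{il}$, choose $v$ uniformly on the unit sphere of $S$. Then $A_iv$ is almost surely a nonzero vector of $\ell_i$, and its two orientations are equally likely. ∎

The next proposition is a standard consequence of Furstenberg's lemma [5; 18, Section 3.2]. That lemma states that a group of projective transformations is relatively compact if it preserves a probability measure vanishing on all proper projective subspaces.

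**PROPOSITION 4.** *Let $\Gamma\subset GL_m(R)$ be a group. Suppose that, for every $\Gamma$-invariant subspace $W\ne R^m$, it preserves a probability measure on the projective space $\mathbb P(R^m/W)$. Then $\Gamma$ has property* (c) *of Theorem 2.*

*Proof.* Take such a $W$ and an invariant measure. Consider the subspaces of $R^m/W$ of least dimension among those whose projectivizations have positive mass. Any two meet in a null set. The largest mass among them is therefore attained, by finitely many subspaces $H_1,\dots,H_r$, which $\Gamma$ permutes.

A subgroup of finite index fixes every $H_j$. By Furstenberg's lemma it acts on each by similarities of some inner product. The successive quotients of the sums $H_1+\dots+H_j$ are quotients of the $H_j$, so it acts on them by similarities as well.

Define $W'$ by $W'/W=H_1+\dots+H_r$. This is a $\Gamma$-invariant subspace strictly larger than $W$. Start with $W=0$, repeat until $R^m$ is reached, and intersect the finitely many subgroups obtained. ∎

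We use without further comment the standard facts about dimension, $C^1$ cell decomposition and Puiseux expansion in semialgebraic geometry [2, 3]. In the setting of Theorem 3, every semialgebraic subset of $\Xi$ differs from its relative interior by a null set. Thus $s\in P(\xi)$ exactly when $\xi$ lies in the closure of the interior of (1.6).

**PROPOSITION 5.** *Under the hypotheses of Theorem 3, let $\tau_k=\exp(-\exp T_k)$. For $x\in\mathcal N_\infty$, $\xi\in\Xi$ and $s\in P(\xi)$, the distance from*

$$\big(E\,x_i(h_i(\xi)+s_i\tau_k)\big)_{i=1}^N$$

*to $C_x(\xi)$ tends to zero.*

*Proof.* Let $O$ be the interior of (1.6) with $\xi$ removed. It has dimension $m$ in every neighborhood of $\xi$. A $C^1$ cell decomposition of $\{(|\eta-\xi|,\eta)\mid\eta\in O\}$ therefore contains an $m$-dimensional cell projecting onto an interval $(0,t_0)$ of the first axis. This gives a semialgebraic $C^1$ embedding

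$$\Phi:(0,t_0)\times(0,1)^{m-1}\to O,\qquad |\Phi(t,b)-\xi|=t.$$

Let $U_l$ be the open ball of radius $1/l$ about $\xi$ in $\Xi$. The set $\bigcup_l\{\eta\in U_l\mid x(\eta)\notin Q(U_l)\}$ is null, and so is its preimage under $\Phi$. By Fubini's theorem, some curve $c(t)=\Phi(t,b)$ avoids it for almost every $t$. Hence, by (2.1),

$$\operatorname{dist}\big(E\,x(c(\tau_k)),C_x(\xi)\big)\to0. \tag{2.3}$$

If $s_i=0$, then $h_i(c(t))=h_i(\xi)$. Otherwise $g(t)=s_i(h_i(c(t))-h_i(\xi))$ is a positive semialgebraic function tending to zero with $t$. Thus $g(t)\sim at^q$ and $tg'(t)/g(t)\to q$ for some $a,q>0$. The function

$$G(T)=\log\big(-\log g(\exp(-e^T))\big)$$

satisfies $G(T)-T\to\log q$ and $G'(T)\to1$. Proposition 2(b) gives $g(\tau_k)\approx\tau_k$. The assertion now follows from (2.2) and (2.3). ∎

## 3. Deduction of the Theorems

*Proof of Theorem 1*(a). We verify (iii) of Proposition 1 for given $x$ and $\mu$.

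First choose continuous inner products on the tangent spaces of the $Y_i$, proceeding along each chain from its first index. If $h_j=p\circ h_i$ as in (S3), put

$$|v|_i^2=|Dp\,v|_j^2+|\Pi v|^2,$$

where $\Pi$ is the orthogonal projection on $\ker Dp$ in the original metric. Then $Dp$ is an orthogonal projection followed by an isometry. If $d_j>0$, it carries a uniformly distributed direction to a uniformly distributed direction. Exponential maps will still refer to the original metrics.

For $y\in Y_i$, let $e(y)$ be uniform on the unit sphere of the new inner product at $y$, with $e(y)=0$ if $d_i=0$. Let $s_k,s_k'$ be copies of $\exp(-T_k)$, independent of each other and of everything else. By Proposition 2(b),

$$\lambda s_k\approx s_k\qquad\text{for every constant }\lambda>0. \tag{3.1}$$

Define

$$V_i^k(y)=s_k'\big(w_i(y)+s_ke(y)\big),\qquad u_i^{k,r}(y)=E\,x_i\big(\exp_y(rV_i^k(y))\big),$$

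where $r$ runs through $1,\frac12,\frac13,\dots$. The functions $u^{k,r}$ belong to $\mathcal N_\infty$ and are uniformly bounded.

If $d_i=0$, then $u_i^{k,r}=x_i$. Otherwise $V_i^k(y)$ has a bounded density with bounded support, so $u_i^{k,r}(y)\to x_i(y)$ as $r\to0$ at every Lebesgue point of $x_i$. Preimages of null sets under submersions are null. Therefore, for each $k$,

$$u^{k,r}\to x\quad\text{in }L^1(\sigma)\quad\text{as }r\to0. \tag{3.2}$$

Now fix $\xi$, and write $y_i=h_i(\xi)$ and $A_i=Dh_i(\xi)$. Take $w$ as in (S2), so that $A_iw=c_iw_i(y_i)$ with $c_i>0$. Apply Proposition 3 to the indices $i\in L$ with $d_i>0$. By our choice of inner products, the resulting random unit vector $v$ satisfies, for *all* $i$,

$$A_iv=\lambda_ie_i,$$

where $\lambda_i>0$ is random and $e_i$ is distributed as $e(y_i)$. Conditioning on $v$, and using (3.1) and dominated convergence, we obtain $s_kA_iv/c_i\approx s_ke(y_i)$.

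Let $b$ be independent and uniform on the unit ball of the tangent space at $\xi$. For $d_i>0$ the vector $s_ke(y_i)$ has a density, and translation is continuous in $L^1$. We can therefore choose $\delta_k\downarrow0$ so rapidly that

$$A_i(s_kv+\delta_kb)/c_i\approx s_ke(y_i)\qquad\text{for all }i.$$

The bounded random vector $V^k=s_k'(w+s_kv+\delta_kb)$ has a density. Applying (3.1) once more, now to $c_is_k'$, gives

$$A_iV^k=c_is_k'\big(w_i(y_i)+A_i(s_kv+\delta_kb)/c_i\big)\approx V_i^k(y_i). \tag{3.3}$$

Since $w$ is inward, for each large $k$ the point $\eta=\exp_\xi(rV^k)$ lies in $\Xi$ when $r$ is small. Its distribution is absolutely continuous with respect to $\sigma$, and it tends uniformly to $\xi$ as $r\to0$. By (2.1), the distance from $E\,x(\eta)$ to $C_x(\xi)$ tends to zero.

The maps $a\mapsto r^{-1}\exp_{y_i}^{-1}h_i(\exp_\xi(ra))$ converge to $A_i$ in $C^1$ on bounded sets. Proposition 2(a) and (2.2) thus yield

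$$\limsup_{r\to0}\big|E\,x_i(h_i(\eta))-u_i^{k,r}(y_i)\big|\le2\sup|x_i|\,\Delta\big(A_iV^k,V_i^k(y_i)\big).$$

In view of (3.3), the uniformly bounded Borel functions

$$g_k(\xi)=\limsup_{r\to0}\operatorname{dist}\big(u^{k,r}(\xi),C_x(\xi)\big)$$

tend to zero at every $\xi$. The vectors $V^k$ served only to prove this pointwise statement, so their dependence on $\xi$ need not be measurable.

Given $\delta>0$, choose $k$ with $\int g_k\,d\mu<\delta$. By Fatou's lemma and (3.2), the expression in (iii) is less than $2\delta$ at $u=u^{k,r}$ for small $r$. ∎

*Proof of Theorem 1*(b). Let $I$ violate (1.4). Discarding indices with $d_i=0$ preserves the violation, so we may assume there are none in $I$. Then

$$\operatorname{rank}(A_i)_{i\in I}\le\sum_{i\in I}(d_i-1).$$

Write $[y]$ for the line through $y\ne0$. The tuples $([A_iz])_{i\in I}$, taken over those $z$ for which all these vectors are nonzero, form a semialgebraic set of dimension less than this rank. It cannot be dense in $\prod_I\mathbb P(R^{d_i})$, whose dimension is $\sum_I(d_i-1)$. Hence it misses a product $\prod_IO_i$ of nonempty open sets.

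For each $i\in I$, choose hyperplanes $H_{i1},\dots,H_{iK}$ in $R^{d_i}$, any $d_i$ of which meet only at $0$. By compactness, their projectivizations have open neighborhoods $E_{i1},\dots,E_{iK}$ such that no point belongs to $d_i$ of them. (If $d_i=1$, these neighborhoods are empty.)

A map of rank one with kernel $H_{ij}$ and range a line in $O_i$ sends the compact complement of $E_{ij}$ into $O_i$. So does every sufficiently close invertible map. Take such a map as $G_{ij}^{-1}$. Then

$$[A_iz]\notin O_i\quad\Longrightarrow\quad[G_{ij}A_iz]\in E_{ij}. \tag{3.4}$$

For $i\notin I$, let $G_{ij}$ be the identity.

Set $x_{ij}(y)=1$ if $i\in I$, $y\ne0$ and $[y]\in E_{ij}$, and $x_{ij}(y)=0$ otherwise. Then $\sum_{i,j}x_{ij}\le d$ everywhere. For almost every $z$, some $i\in I$ has $[A_iz]\notin O_i$, so (3.4) gives $\sum_ix_{i\theta}\ge1$ for each $\theta$. The measurable value of (1.5) is thus at most $d$.

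A feasible continuous recourse function satisfies the constraints at each point $(\theta,0)$, where all the observations vanish. Hence $\sum_ix_{i\theta}(0)\ge1$ for every $\theta$, and summation gives $t\ge K$. Constant decisions attain $K$.

Finally, fix $t$ strictly between $d$ and $K$, and let $f$ be $0$ on the constraint set of (1.5) and $+\infty$ off it. Adding a small positive constant to each $x_{ij}$ above gives a strictly feasible function, whereas no continuous function is feasible. Thus (1.3) fails for the $N$ given observations. ∎

*Proof of Theorem 2.* Fix $\theta_0\in\Theta$ and replace $h_i$ by $R_i(\theta_0)^{-1}h_i$. This changes neither the recourse functions nor $\Gamma$. We may therefore assume that each $R_i(\theta_0)$ is the identity, so that $\Gamma$ is generated by the matrices $R_i(\theta)$.

(c) *implies* (b). The group of all matrices with the block form in (c) is closed and is an extension of a compact group by a solvable normal subgroup. It is therefore amenable. Amenability passes to closed subgroups and to extensions of finite index [10].

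(b) *implies* (a). Amenability gives Reiter's property [10]: there are compactly supported probability densities on $\operatorname{cl}\Gamma$ that are arbitrarily close in $L^1$ to their left translates, uniformly over any given compact set of translations. We can thus choose bounded random elements $\gamma_k$ of $\operatorname{cl}\Gamma$ such that $\Delta(R_i(\theta)\gamma_k,\gamma_k)\le1/k$ for all $i$ and $\theta$.

Let $b$ be independent and uniform on $B$, and put $v_k=r_k\gamma_kb$. Take $r_k>0$ so small that $|v_k|\le1/k$ and $A_1(\theta)^{-1}v_k\in k^{-1}Z$ for all $\theta$. Then $v_k$ has a density, and

$$\Delta(R_i(\theta)v_k,v_k)\le1/k. \tag{3.5}$$

For $x\in\mathcal N_\infty$, define $u_i^k(y)=E\,x_i((1-1/k)y+v_k)$. These functions are continuous and uniformly bounded, and they converge to $x_i$ in $L^1(R^m)$. Since the distribution of $h_i$ is absolutely continuous, $u^k\to x$ in $L^1(\sigma)$.

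Fix $(\theta,z)$ and an open product neighborhood $U=U'\times U''$ of it in $\Xi$. For large $k$, the random point

$$\zeta=(1-1/k)z+A_1(\theta')^{-1}v_k$$

lies in $U''$ for every $\theta'$, and it has a density. Hence $E\,x(\theta',\zeta)\in Q(U)$ for $\kappa$-almost every $\theta'\in U'$. Moreover,

$$A_i(\theta')\zeta=(1-1/k)A_i(\theta')z+R_i(\theta')v_k.$$

By (3.5) and (2.2), $\operatorname{dist}(u^k(\theta',z),Q(U))\le c/k$ for these $\theta'$, with $c$ depending only on $x$. They are dense in $U'$, so continuity gives the same bound at $\theta'=\theta$. By (2.1), condition (ii) of Proposition 1 holds.

(a) *implies* (c). Suppose (c) fails. By Proposition 4 there is an invariant subspace $W\ne R^m$ such that $X=\mathbb P(R^m/W)$ carries no invariant probability measure.

Consider the linear span of the functions $\varphi\circ R_i(\theta)-\varphi$, with $\varphi$ continuous on $X$. It contains a strictly positive function, since otherwise separation from the open positive cone would produce an invariant probability measure. There are therefore finitely many generators $\gamma_l=R_{i_l}(\theta_l)$ and continuous functions $\varphi_l$ with

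$$\sum_l\big(\varphi_l\circ\gamma_l-\varphi_l\big)\ge1\quad\text{on }X. \tag{3.6}$$

For $y\notin W$, let $[y]$ denote its image in $X$. Define $x\in\mathcal N_\infty$ by giving $x_i(y)$ the coordinates

$$\alpha_{il}=\varphi_l([y]),\qquad\beta_{il}=\varphi_l(\gamma_l[y]),$$

with $x_i=0$ on $W$. At almost every $(\theta,z)$ the vector $y=A_1(\theta)z$ is outside $W$, and the $i$th observation is $R_i(\theta)y$. As $\theta\to\theta_0$, therefore, $\alpha_{il}-\alpha_{1l}\to0$ uniformly over such $z$. Likewise $\alpha_{i_ll}-\beta_{1l}\to0$ uniformly as $\theta\to\theta_l$. Consequently,

$$\alpha_{il}=\alpha_{1l}\ \text{ on }C_x(\theta_0,0),\qquad \alpha_{i_ll}=\beta_{1l}\ \text{ on }C_x(\theta_l,0).$$

By (3.6), we also have $\sum_l(\beta_{1l}-\alpha_{1l})\ge1$ on every set $C_x(\xi)$. It follows that the sets $C_x(\theta,0)$, $\theta\in\Theta$, have no common point.

If (a) held, we could take $u^k$ as in (ii) of Proposition 1. The vectors $u^k(\theta,0)$ do not depend on $\theta$, and any cluster point of them would lie in all these sets. This contradiction completes the proof. ∎

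*Proof of Corollary 2.* Take distinct $\theta_0,\theta_1,\theta_2$ and put $\gamma_j=R_2(\theta_0)^{-1}R_2(\theta_j)$ for $j=1,2$. If (c) holds, then for some $k\ge1$ the matrices $\gamma_1^k,\gamma_2^k$ lie in one conjugate of a group $H$ of the block form described there. There are finitely many such $H$, each of dimension less than $m^2$. The pairs lying in a common conjugate of $H$ form a semialgebraic set of dimension at most

$$(m^2-\dim H)+2\dim H<2m^2,$$

hence a null set. The map $\gamma\mapsto\gamma^k$ has nonzero Jacobian almost everywhere, so the preimages of these sets are null too. Since $(\gamma_1,\gamma_2)$ is an invertible linear function of $(A_2(\theta_1),A_2(\theta_2))$ when the other matrices are fixed, Fubini's theorem finishes the argument. ∎

*Proof of Theorem 3.* Suppose first that the structure admits continuous recourse, and let $\Xi_0\subset\Xi$ be finite. Let $x_i(y)$ have one coordinate for each $b\in h_i(\Xi_0)$ and each $e\in\{-1,0,1\}$, equal to $1$ if $\operatorname{sign}(y-b)=e$ and to $0$ otherwise.

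Take $u^k$ as in (ii) of Proposition 1. Pass to a subsequence along which $u_i^k(b)$ converges for all $i$ and all $b\in h_i(\Xi_0)$. Let $p_i(b)\in R^3$ consist of the three coordinates of this limit that are indexed by $b$ itself.

Fix $\xi\in\Xi_0$, and retain from each $x_i$ only the coordinates indexed by $h_i(\xi)$. At almost every point near $\xi$, the retained coordinates are the indicators of the entries of some $s\in P(\xi)$. Since $\lim u^k(\xi)\in C_x(\xi)$, the vector $(p_i(h_i(\xi)))_i$ is a convex combination of such indicator vectors. The weights form a distribution $\pi_\xi$ on $P(\xi)$ with marginals $p_i(h_i(\xi))$. This establishes balance on $\Xi_0$, and hence on $\Xi$.

Conversely, suppose the structure is balanced. Write $p_i(y)$ for the common $i$th marginal of the $\pi_\xi$ with $h_i(\xi)=y$. These functions may be nonmeasurable, so we modify them. Fix $x$ and $\mu$ as in (iii) of Proposition 1. Let $S_i$ be the countable set of atoms of the image of $\sigma+\mu$ under $h_i$. Put $q_i(y)=p_i(y)$ for $y\in S_i$. For all other $y$, let $q_i(y)$ give probability $\frac12$ to each of $1$ and $-1$. Then $q_i$ is Borel.

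**LEMMA 1.** *For $\mu$-almost every $\xi$, some distribution on $P(\xi)$ has the marginals $q_i(h_i(\xi))$, $i=1,\dots,N$.*

*Proof.* Each $\xi$ determines the set $I=\{i\mid h_i(\xi)\in S_i\}$ and the values $y_i=h_i(\xi)$, $i\in I$. There are only countably many possibilities, so we may restrict attention to the points giving one of them. If $I$ contains every index, $\pi_\xi$ will serve. Assume it does not.

Let $X=\{\eta\in\Xi\mid h_i(\eta)=y_i,\ i\in I\}$. For $e\in\{-1,0,1\}^I$, let $O_e$ be the interior, relative to $\Xi$, of

$$\{\eta\in\Xi\mid\operatorname{sign}(h_i(\eta)-y_i)=e_i,\ i\in I\}.$$

Partition $X$ into finitely many connected semialgebraic $C^1$ manifolds, each contained in or disjoint from every $\operatorname{cl}O_e$. Arrange also that on each piece every $h_j$ is $C^1$ and is either constant or free of critical points.

Let $\xi$ be one of the points under consideration, and let $X'$ be its piece. If some $h_j$ with $j\notin I$ is constant on $X'$, then $\mu(X')=0$, because that constant is not in $S_j$. We may discard such pieces. Otherwise there is a vector $v$ tangent to $X'$ at $\xi$ with $dh_j(v)\ne0$ for every $j\notin I$. Let $s'$ be the vector of signs of these numbers.

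Take $s\in P(\xi)$, and let $e$ be its restriction to $I$. Then $\xi\in\operatorname{cl}O_e$, so $X'\subset\operatorname{cl}O_e$. Moving in $X'$ in the direction $v$, we find points $\xi'$ arbitrarily near $\xi$ with

$$\operatorname{sign}(h_j(\xi')-h_j(\xi))=s_j'\qquad\text{for all }j\notin I.$$

These strict signs persist near $\xi'$, and every neighborhood of $\xi'$ meets $O_e$ in a set of positive measure. Thus $(e,s')\in P(\xi)$. Using $-v$, we obtain $(e,-s')\in P(\xi)$ as well.

Draw $s$ from $\pi_\xi$, keep its coordinates in $I$, and replace the rest by $s'$ or $-s'$ with equal probabilities. The resulting distribution has the required marginals. ∎

*Completion of the Proof of Theorem 3.* With $\tau_k$ as in Proposition 5, define a uniformly bounded sequence in $\mathcal N_\infty$ by

$$u_i^k(y)=\sum_{e\in\{-1,0,1\}}q_i(y)(e)\,E\,x_i(y+e\tau_k).$$

By Lemma 1, for $\mu$-almost every $\xi$ the vector $u^k(\xi)$ is a convex combination of the vectors in Proposition 5. Since $C_x(\xi)$ is convex, dominated convergence gives

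$$\int\operatorname{dist}(u^k(\xi),C_x(\xi))\,d\mu\to0.$$

It remains to show that $u^k\to x$ in $L^1(\sigma)$. Partitioning $\Xi$ into manifolds on which $h_i$ is constant or has no critical points, we see that the distribution of $h_i$ under $\sigma$ consists of finitely many atoms and an absolutely continuous part.

If $y$ is one of these atoms, its level set has an interior point $\xi$. Every $s\in P(\xi)$ then has $s_i=0$. Hence $q_i(y)=p_i(y)$ is concentrated at $0$, and $u_i^k(y)=x_i(y)$.

For the absolutely continuous part, observe that

$$|u_i^k(y)-x_i(y)|\le\sum_{e=\pm1}E\,|x_i(y+e\tau_k)-x_i(y)|.$$

The right side tends to zero in $L^1(R)$ by continuity of translation. Thus $u^k\to x$ in $\sigma$-measure, and therefore in $L^1(\sigma)$ by boundedness. Condition (iii) of Proposition 1 holds, and the structure admits continuous recourse. ∎

## References

1. D. Bertsimas, S. Shtern, and B. Sturt, A data-driven approach to multistage stochastic linear optimization, *Management Sci.* **69** (2023), 51–74.
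2. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
3. L. van den Dries, "Tame Topology and O-minimal Structures," Cambridge University Press, Cambridge, 1998.
4. A. F. Filippov, Differential equations with discontinuous right-hand side, *Mat. Sb.* **51** (1960), 99–128.
5. H. Furstenberg, A note on Borel's density theorem, *Proc. Amer. Math. Soc.* **55** (1976), 209–212.
6. I. Hogeboom-Burr and S. Yüksel, Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements, arXiv:2111.15120.
7. S. Ya. Khavinson, "Best Approximation by Linear Superpositions (Approximate Nomography)," American Mathematical Society, Providence, RI, 1997.
8. B. Li, Images of rational maps of projective spaces, arXiv:1310.8453.
9. C. C. Moore, Amenable subgroups of semi-simple groups and proximal flows, *Israel J. Math.* **34** (1979), 121–138.
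10. A. L. T. Paterson, "Amenability," American Mathematical Society, Providence, RI, 1988.
11. R. Radner, Team decision problems, *Ann. Math. Statist.* **33** (1962), 857–881.
12. R. Rado, A theorem on independence relations, *Quart. J. Math. Oxford Ser.* **13** (1942), 83–89.
13. R. T. Rockafellar and R. J.-B. Wets, Continuous versus measurable recourse in N-stage stochastic programming, *J. Math. Anal. Appl.* **48** (1974), 836–859.
14. R. T. Rockafellar and R. J.-B. Wets, Measures as Lagrange multipliers in multistage stochastic programming, *J. Math. Anal. Appl.* **60** (1977), 301–313.
15. R. S. Simon and G. Tomkowicz, A Bayesian game without ε-equilibria, *Israel J. Math.* **227** (2018), 215–231.
16. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
17. J. von Neumann, Zur allgemeinen Theorie des Masses, *Fund. Math.* **13** (1929), 73–116.
18. R. J. Zimmer, "Ergodic Theory and Semisimple Groups," Birkhäuser, Boston, 1984.
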